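# A SHORT CONVERGENCE PROOF FOR THE DOUBLE INERTIAL EXTRAGRADIENT METHOD WITH A FINITE FAMILY OF MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Patel and Shukla (2026) gave a weak convergence theorem for a double inertial extragradient method in a real Hilbert space. The method finds a common solution, assumed to exist, of a variational inequality and finitely many fixed point problems. The operator is pseudo-monotone and Lipschitz continuous with weakly sequentially lower semicontinuous norm, and the mappings are quasi-nonexpansive and satisfy a demiclosedness condition. We give a short, self-contained proof of this theorem. A single Lyapunov function, nonnegative by its definition, replaces the usual three-stage analysis of the inertial terms. The proof also shows that the inertial and relaxation parameters need not be monotone.

*Mathematics Subject Classification:* 47H09, 47H10, 47J25.

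*Key words and phrases:* variational inequality, quasi-nonexpansive mapping, inertial method, Lyapunov function.

## 1. Introduction

Many equilibrium and optimization problems can be written as variational inequalities. Given a real Hilbert space $\Sigma$, a nonempty closed convex set $\mathcal E\subset\Sigma$ and a mapping $G:\Sigma\to\Sigma$, one seeks $q\in\mathcal E$ with

$$\langle G(q),y-q\rangle\ge0\qquad\text{for all }y\in\mathcal E.\tag{1}$$

We write $VI(\mathcal E,G)$ for the set of solutions.

Korpelevich's extragradient method [3] treats monotone Lipschitz problems with two projections per step, and Tseng's variant [14] needs only one. Inertial terms go back to Polyak [10] and, for monotone operators, to Alvarez and Attouch [1]. Yao, Iyiola and Shehu [16] used two inertial steps for (1). Singh and Chandok [11] added a fixed point constraint. Recently, Patel and Shukla [9, Theorem 3.3] extended their weak convergence theorem to finitely many quasi-nonexpansive mappings applied cyclically.

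The main work in such a theorem is to control the inertia. Let $\zeta_n$ be the iterates, let $p$ be a solution, and put $h_n=\|\zeta_n-p\|^2$ and $d_n=\zeta_n-\zeta_{n-1}$. The usual argument has three stages.

1. One shows that an energy such as $h_n-\tau_nh_{n-1}+b_n\|d_n\|^2$ decreases. This uses monotonicity of the effective inertial parameter $\tau_n$.
2. The energy contains a negative term, so one bounds it from below separately. This gives $\sum\|d_n\|^2<\infty$.
3. One proves that $h_n$ converges by a further argument on the positive parts of $h_n-h_{n-1}$ [1, 5].

This is the route of [9] and of the recent paper [12]. The shortest version we know is that of Maulén, Fierro and Peypouquet [6, Lemma 2 and Theorem 4], for one inertial step. Cortild and Peypouquet [2] extend that work to two inertial steps. They allow errors and parameter ranges not considered here, but they also assume that $\tau_n$ is nondecreasing.

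We replace the three stages by one inequality. With $\mu$ the constant inertial parameter of the method and $[t]_+=\max\{t,0\}$, put

$$W_n=\frac{1-\mu^2}{2}\,h_{n-1}+\Big[h_n-h_{n-1}+\frac{2}{1-\mu}\|d_n\|^2\Big]_+ .$$

Under Condition 3.1 below, which follows from the hypotheses of [9], we show that

$$0\le W_{n+1}\le W_n-(1-\mu)^2\|d_n\|^2$$

for all large $n$. Boundedness, square summability of the steps and convergence of $h_n$ all follow directly. The coefficients of $W_n$ do not depend on $n$, so no monotonicity of the parameters is needed.

The use of positive parts is due to Alvarez and Attouch [1]. Our contribution is to place the term $\|d_n\|^2$ inside the positive part, which turns their device into a Lyapunov function for the whole iteration. We have not found this function in the literature. The other ingredients are known:

- the elementary estimates (6) and (7), as in [6, 9];
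- the convergence of the step sizes [4] and Tseng's inequality [14];
- a perturbation argument for pseudo-monotone operators [13, 15];
- the arguments of Minty [7] and Opial [8], and the standard index shift for cyclic methods.

Each is proved where it is used, so the proof depends only on basic Hilbert space facts.

Section 2 contains the definitions and two lemmas. Section 3 states the algorithm and proves the theorem. Section 4 gives two examples on the range of the parameters.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $F(\Phi)$ for the fixed point set of $\Phi$. For mappings $G,\Phi:\Sigma\to\Sigma$, we say that

1. $G$ is *pseudo-monotone* if $\langle G(x),y-x\rangle\ge0$ implies $\langle G(y),y-x\rangle\ge0$, for all $x,y\in\Sigma$;
2. $\Phi$ is *quasi-nonexpansive* if $\|\Phi(x)-p\|\le\|x-p\|$ for all $x\in\Sigma$ and $p\in F(\Phi)$;
3. $I-\Phi$ is *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-\Phi(x_k)\to0$ imply $x\in F(\Phi)$.

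We use the identity

$$\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2\qquad(t\in\mathbb R)\tag{2}$$

and the basic property of the metric projection,

$$\langle x-P_{\mathcal E}(x),\,y-P_{\mathcal E}(x)\rangle\le0\qquad(x\in\Sigma,\ y\in\mathcal E).\tag{3}$$

The first lemma contains the whole analysis of the inertia.

**Lemma 2.1.** *Let $\mu\in[0,1)$, $\lambda_n\in[0,1]$ and $\beta_n\in(0,1)$, with*

$$\frac{\beta_n}{1-\beta_n}\le\frac{(1-\mu)^2}{2}.\tag{4}$$

*Let $p,\zeta_n,u_n\in\Sigma$ and $d_n=\zeta_n-\zeta_{n-1}$. Suppose that, for all large $n$,*

$$\zeta_{n+1}=(1-\beta_n)(\zeta_n+\mu d_n)+\beta_nu_n,\qquad \|u_n-p\|\le\|\zeta_n+\lambda_nd_n-p\|.\tag{5}$$

*Then $\sum\|d_n\|^2<\infty$ and $\|\zeta_n-p\|$ converges.*

*Proof.* Throughout, $n$ is large enough for (5) to hold. Put

$$h_n=\|\zeta_n-p\|^2,\qquad a=\frac2{1-\mu},\qquad e_n=h_n-h_{n-1}+a\|d_n\|^2,\qquad \tau_n=(1-\beta_n)\mu+\beta_n\lambda_n .$$

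For $t\in[0,1]$ we have $1+t\le2=a-a\mu$, so (2) gives

$$\|\zeta_n+td_n-p\|^2=h_n+t(h_n-h_{n-1})+t(1+t)\|d_n\|^2\le h_n+t\big(e_n-a\mu\|d_n\|^2\big).\tag{6}$$

By (4) and $2\langle d_{n+1},d_n\rangle\le\|d_{n+1}\|^2+\|d_n\|^2$,

$$\frac{1-\beta_n}{\beta_n}\|d_{n+1}-\mu d_n\|^2\ge\frac{2}{(1-\mu)^2}\|d_{n+1}-\mu d_n\|^2\ge a\|d_{n+1}\|^2-a\mu\|d_n\|^2.\tag{7}$$

Apply (2) to the recursion in (5), noting that $\beta_n(u_n-\zeta_n-\mu d_n)=d_{n+1}-\mu d_n$. Then use the inequality in (5), estimate (6) with $t=\mu$ and $t=\lambda_n$, and (7):

$$\begin{aligned}
h_{n+1}&=(1-\beta_n)\|\zeta_n+\mu d_n-p\|^2+\beta_n\|u_n-p\|^2-\frac{1-\beta_n}{\beta_n}\|d_{n+1}-\mu d_n\|^2\\
&\le h_n+\tau_n\big(e_n-a\mu\|d_n\|^2\big)-a\|d_{n+1}\|^2+a\mu\|d_n\|^2 .
\end{aligned}$$

In other words, $e_{n+1}\le\tau_ne_n+(1-\tau_n)a\mu\|d_n\|^2$.

Since $|\tau_n-\mu|\le\beta_n\le(1-\mu)^2/2$, we have $0\le\tau_n\le\tau:=(1+\mu^2)/2<1$ and $(1-\tau_n)a\le3-\mu$. Hence

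$$[e_{n+1}]_+\le\tau[e_n]_++\mu(3-\mu)\|d_n\|^2.\tag{8}$$

Since $(1-\tau)a=1+\mu$, the definition of $e_n$ gives

$$(1-\tau)(h_n-h_{n-1})\le(1-\tau)[e_n]_+-(1+\mu)\|d_n\|^2.\tag{9}$$

Adding (8) and (9), we find that $W_n=(1-\tau)h_{n-1}+[e_n]_+\ge0$ satisfies

$$W_{n+1}\le W_n-(1-\mu)^2\|d_n\|^2 .$$

Thus $W_n$ converges, $\{\zeta_n\}$ is bounded and $\sum\|d_n\|^2<\infty$. It follows that $e_n=\langle\zeta_n+\zeta_{n-1}-2p+ad_n,\,d_n\rangle\to0$. Therefore $(1-\tau)h_{n-1}=W_n-[e_n]_+$ converges. $\square$

The second lemma is a compact form of the argument in [13, 15].

**Lemma 2.2.** *Let $G:\Sigma\to\Sigma$ be continuous and pseudo-monotone. Suppose that $x_k\in\mathcal E$, $x_k\rightharpoonup q$, $\|G(q)\|\le\liminf_k\|G(x_k)\|$, and*

$$\liminf_{k\to\infty}\,\langle G(x_k),y-x_k\rangle\ge0\qquad\text{for all }y\in\mathcal E .$$

*Then $q\in VI(\mathcal E,G)$.*

*Proof.* Closed convex sets are weakly closed, so $q\in\mathcal E$. If $G(q)=0$, we are done. Otherwise $\|G(x_k)\|$ is bounded away from zero for large $k$. Fix $y\in\mathcal E$ and, for these $k$, put

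$$y_k=y+\frac{[\langle G(x_k),x_k-y\rangle]_+}{\|G(x_k)\|^2}\,G(x_k).$$

Then $y_k\to y$ and $\langle G(x_k),y_k-x_k\rangle\ge0$. Pseudo-monotonicity gives $\langle G(y_k),y_k-x_k\rangle\ge0$. Since $G(y_k)\to G(y)$ in norm, we obtain $\langle G(y),y-q\rangle\ge0$ for every $y\in\mathcal E$. Replace $y$ by $q+t(y-q)$ with $t\in(0,1]$, divide by $t$, and let $t\to0$. This gives (1). $\square$

## 3. Main Result

**Condition 3.1.**

- **(A1)** $G:\Sigma\to\Sigma$ is pseudo-monotone and $L$-Lipschitz continuous, and $x_k\rightharpoonup x$ implies $\|G(x)\|\le\liminf_k\|G(x_k)\|$.
- **(A2)** $\Phi_1,\dots,\Phi_m:\Sigma\to\Sigma$ are quasi-nonexpansive, and each $I-\Phi_i$ is demiclosed at zero.
- **(A3)** $\Omega:=VI(\mathcal E,G)\cap\bigcap_{i=1}^mF(\Phi_i)\neq\emptyset$.
- **(A4)** $\mu\in[0,1)$ and, for all $n$, we have $\lambda_n\in[0,1]$, $0<\beta\le\beta_n<1$ and (4).

**Algorithm 3.2** ([9]). Fix $\rho\in(0,1)$, $\sigma_1>0$, numbers $\nu_n\ge0$ with $\sum\nu_n<\infty$, and $\zeta_0,\zeta_1\in\Sigma$. Let $i(n)=((n-1)\bmod m)+1$. For $n\ge1$, perform the following steps.

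*Step 1.* Compute

$$\varpi_n=\zeta_n+\mu(\zeta_n-\zeta_{n-1}),\qquad\eta_n=\zeta_n+\lambda_n(\zeta_n-\zeta_{n-1}),\qquad\xi_n=P_{\mathcal E}(\eta_n-\sigma_nG(\eta_n)),$$

$$\sigma_{n+1}=\begin{cases}\min\Big\{\sigma_n+\nu_n,\ \dfrac{\rho\|\eta_n-\xi_n\|}{\|G(\eta_n)-G(\xi_n)\|}\Big\}&\text{if }G(\eta_n)\ne G(\xi_n),\\[2mm] \sigma_n+\nu_n&\text{otherwise.}\end{cases}$$

*Step 2.* Compute

$$\omega_n=\xi_n-\sigma_n\big(G(\xi_n)-G(\eta_n)\big),\qquad\zeta_{n+1}=(1-\beta_n)\varpi_n+\beta_n\Phi_{i(n)}(\omega_n).$$

**Remark 3.1.** Assumptions (A1)–(A3) are those of [9, Theorem 3.3]. In place of (A4), that theorem assumes, for some $\varepsilon>2$,

$$0\le\lambda_n\le\lambda_{n+1}\le1,\qquad0\le\mu<\min\Big\{\frac{\varepsilon-\sqrt{2\varepsilon}}{\varepsilon},\theta_1\Big\},\qquad0<\beta\le\beta_n\le\beta_{n+1}<\frac1{1+\varepsilon}.$$

These conditions give $1-\mu>\sqrt{2/\varepsilon}$, and so

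$$\frac{\beta_n}{1-\beta_n}<\frac1\varepsilon<\frac{(1-\mu)^2}{2}.$$

Hence they imply (A4), and the theorem below contains [9, Theorem 3.3]. The symbol $\theta_1$ is not defined in [9], where the proof uses $\mu\le\lambda_1$. Its value plays no role here.

**Theorem 3.3.** *Under Condition 3.1, the sequence $\{\zeta_n\}$ of Algorithm 3.2 converges weakly to a point of $\Omega$.*

*Proof.* Write $d_n=\zeta_n-\zeta_{n-1}$ and $u_n=\Phi_{i(n)}(\omega_n)$.

*The extragradient step.* Lipschitz continuity gives $\sigma_{n+1}\ge\min\{\sigma_n,\rho/L\}$, so $\sigma_n\ge\min\{\sigma_1,\rho/L\}$. Also, $\sigma_n+\sum_{k\ge n}\nu_k$ is nonincreasing. Hence $\sigma_n$ has a positive limit. Fix $\kappa\in(\rho,1)$. For large $n$, the step size rule gives

$$\|\omega_n-\xi_n\|\le\frac{\rho\,\sigma_n}{\sigma_{n+1}}\|\eta_n-\xi_n\|\le\kappa\|\eta_n-\xi_n\|.\tag{10}$$

Since $\eta_n-\sigma_nG(\eta_n)-\xi_n=\eta_n-\omega_n-\sigma_nG(\xi_n)$, inequality (3) yields

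$$\langle\eta_n-\omega_n,y-\xi_n\rangle\le\sigma_n\langle G(\xi_n),y-\xi_n\rangle\qquad(y\in\mathcal E).\tag{11}$$

Take $y=p\in\Omega$. The right side is then nonpositive, by (1) and pseudo-monotonicity. Twice the left side equals

$$\|\omega_n-p\|^2-\|\eta_n-p\|^2+\|\eta_n-\xi_n\|^2-\|\omega_n-\xi_n\|^2 .$$

With (A2) and (10), this gives, for large $n$,

$$\|u_n-p\|^2\le\|\omega_n-p\|^2\le\|\eta_n-p\|^2-(1-\kappa^2)\|\eta_n-\xi_n\|^2.\tag{12}$$

*The residuals vanish.* By (12), Lemma 2.1 applies. Thus $d_n\to0$, and $\|\zeta_n-p\|$ converges for every $p\in\Omega$. Since $\beta_n(u_n-\varpi_n)=d_{n+1}-\mu d_n$ and $\beta_n\ge\beta$, the differences $\varpi_n-\zeta_n$, $\eta_n-\zeta_n$ and $u_n-\zeta_n$ tend to zero. In particular, $\|u_n-p\|$ and $\|\eta_n-p\|$ have the same limit. Now (12) gives $\eta_n-\xi_n\to0$, and (10) gives $\omega_n-\xi_n\to0$. Altogether,

$$\eta_n-\zeta_n\to0,\qquad\xi_n-\zeta_n\to0,\qquad\omega_n-\zeta_n\to0,\qquad u_n-\zeta_n\to0.\tag{13}$$

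*Weak cluster points lie in $\Omega$.* Let $\zeta_{n_k}\rightharpoonup q$, so that also $\xi_{n_k}\rightharpoonup q$. For each $y\in\mathcal E$, the left side of (11) tends to zero by (13) and boundedness, while $\sigma_n$ has a positive limit. Lemma 2.2 with $x_k=\xi_{n_k}$ therefore gives $q\in VI(\mathcal E,G)$.

Next fix $j\in\{1,\dots,m\}$, and choose $l_k\in\{n_k,\dots,n_k+m-1\}$ with $i(l_k)=j$. Since $d_n\to0$, we have $\zeta_{l_k}-\zeta_{n_k}\to0$. By (13), $\omega_{l_k}\rightharpoonup q$ and $\omega_{l_k}-\Phi_j(\omega_{l_k})\to0$. Demiclosedness gives $q\in F(\Phi_j)$. Hence $q\in\Omega$.

*There is only one weak cluster point.* Let $q$ and $q'$ be weak limits of subsequences. Both lie in $\Omega$, so

$$2\langle\zeta_n,q-q'\rangle=\|\zeta_n-q'\|^2-\|\zeta_n-q\|^2+\|q\|^2-\|q'\|^2$$

converges. Passing to the two subsequences gives $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, so $q=q'$. The bounded sequence $\{\zeta_n\}$ thus has exactly one weak sequential cluster point, and it converges weakly to that point of $\Omega$. $\square$

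## 4. Examples

The first example shows that (A4) admits parameters excluded in [9]. The second shows that the bound (4) has the right order as $\mu\to1$. Neither is used in the proof.

**Example 4.1.** For $\mu=1/2$, inequality (4) reads $\beta_n\le1/9$. Take $(\lambda_n,\beta_n)=(0,1/18)$ for odd $n$ and $(\lambda_n,\beta_n)=(1,1/9)$ for even $n$. Theorem 3.3 then applies to every problem satisfying (A1)–(A3). Neither sequence is monotone and $\lambda_1<\mu$, so the hypotheses of [9] fail. The effective inertial parameter $\tau_n$ alternates between $17/36$ and $5/9$, so [2, Hypothesis 2.1] fails as well.

**Example 4.2.** As in [2, Section 3.2], we test the method on a rotation. Let $\Sigma=\mathcal E=\mathbb C$, viewed as a real plane, and let $G=0$, $m=1$ and $\Phi_1(\zeta)=\mathrm i\zeta$. Then (A1)–(A3) hold with $\Omega=\{0\}$. Take $\lambda_n=0$, $\beta_n=\beta\in(0,1)$ and $\mu\in(0,1)$. The algorithm becomes

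$$\zeta_{n+1}=c\,\zeta_n-s\,\zeta_{n-1},\qquad s=(1-\beta)\mu,\quad c=1+s-\beta+\mathrm i\beta .$$

Let $z=r(\cos\varphi+\mathrm i\sin\varphi)$ be a root of $z^2-cz+s=0$ of largest modulus. Then $r\ge\sqrt s$ and

$$c=z+s/z=(r+s/r)\cos\varphi+\mathrm i\,(r-s/r)\sin\varphi .$$

If $r\le1$, then $r+s/r\le1+s$ and $0\le r-s/r\le1-s$. Hence

$$\Big(\frac{1+s-\beta}{1+s}\Big)^2+\Big(\frac{\beta}{1-s}\Big)^2\le1,\qquad\text{that is,}\qquad\frac{\beta(1+s^2)}{(1+s)(1-s)^2}\le1 .$$

Now fix $K>1$, put $\beta=K(1-\mu)^2$, and let $\mu\to1$. Then $s\to1$ and $(1-s)/(1-\mu)\to1$, so the last quotient tends to $K$. For $\mu$ close to $1$ we therefore have $r>1$, and $\zeta_n=z^n$ is an unbounded sequence generated by the algorithm. Consequently, Theorem 3.3 becomes false if the factor $1/2$ in (4) is replaced by any constant greater than $1$.

## Conclusion

The weak convergence theorem of Patel and Shukla follows from one nonnegative Lyapunov function and a few classical arguments. Under their assumptions on the operators, the inertial and relaxation parameters need only satisfy (A4), with no monotonicity and no ordering between $\mu$ and $\lambda_n$.
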